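\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assu}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathsf{H}}
\newcommand{\SD}{\mathrm{SD}_2}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\Xs}{X^\star}
\newcommand{\Us}{U^\star}
\newcommand{\xs}{x^\star}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Federated Low Rank Column-wise Sensing\\ Without Phases or Sample Splitting}
\author{Claude}
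\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times q$ matrix of rank $r$, condition number $\kappa$ and incoherence $\mu$ is observed through $m$ Gaussian projections of each column. Vaswani showed that order $\kappa^4\mu^2(n+q)r(\kappa^4r+\log(1/\eps))$ projections in total give accuracy $\eps$. When only magnitudes are observed, the known guarantees are cubic in $r$. We show that the magnitudes of order $\kappa^2\mu^2(n+q)r^2$ real or complex projections suffice, for every accuracy. Under the usual leverage-score definition of incoherence, $\kappa$ disappears from this bound. The algorithm is federated, converges geometrically and reuses the same measurements throughout. One draw of the measurements recovers the column span of every incoherent matrix. For a guarantee of this kind our sample size is optimal up to a numerical constant when $q=O(n)$, even if the phases are available.
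\end{abstract}

\section{Introduction}
In low rank column-wise sensing (LRCS), each column of a low rank matrix is sketched by its own random matrix. Low rank phase retrieval (LRPR) is the harder problem in which the signs or phases of the sketches are lost. Vaswani \cite{V} proved that alternating gradient descent and minimization (AltGDmin) solves LRCS with a sample size quadratic in the rank. That guarantee needs the signs, needs fresh samples at each iteration, grows with the eighth power of the condition number, and concerns one fixed matrix. For LRPR, the best guarantees we know of are cubic in the rank \cite{NV21,NV23}.

This paper obtains the conclusion of \cite{V} from the magnitudes alone and from fewer samples. The guarantee for the column span holds for all incoherent matrices at once, and we prove a lower bound that matches it.

\section{Problem statement, notation, and algorithm}
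\subsection{Problem statement, assumption and notation}
Let $\F$ be $\mathbb R$ or $\mathbb C$, and let $\Xs=[\xs_1,\dots,\xs_q]\in\F^{n\times q}$ have rank $r$. The known matrices $A_1,\dots,A_q\in\F^{m\times n}$, with $m<n$, have independent standard Gaussian entries (circularly symmetric with unit variance if $\F=\mathbb C$). The rows of $A_k$ are $a_{ki}^\ct$, where $\ct$ is the conjugate transpose. LRCS provides $y_k:=A_k\xs_k$. We are given only the entrywise magnitudes
\[
z_k:=|A_k\xs_k|,\qquad k\in[q].
\]
These determine a column at best up to a unit scalar, so its error is measured by $\dist(x,x'):=\min_{|\varsigma|=1}\|x-\varsigma x'\|$. In the federated setting each node holds the pairs $(z_k,A_k)$ for some of the columns.

Write the reduced SVD as $\Xs=\Us\Sigma^\star V^\star$, where $V^\star=[v_1^\star,\dots,v_q^\star]$ is $r\times q$, and let $\kappa:=\sigma^\star_{\max}/\sigma^\star_{\min}$.

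\begin{assu}[Right incoherence]\label{inc}
$\|v_k^\star\|^2\le\mu_0^2r/q$ for all $k\in[q]$.
\end{assu}

Necessarily $\mu_0\ge1$. The assumption made in \cite{V} is
\begin{equation}\label{oldinc}
\|\xs_k\|^2\le\mu^2r(\sigma^\star_{\max})^2/q\quad\text{for all }k\in[q].
\end{equation}
It implies Assumption \ref{inc} with $\mu_0=\kappa\mu$.

\subsubsection{Notation}
The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|E\|_4:=\|EE^\ct\|_F^{1/2}$ is the Schatten 4-norm. If $E$ has rank at most $r$, then $\|E\|\le\|E\|_4\le\|E\|_F\le r^{1/4}\|E\|_4$. We put $\langle H,M\rangle:=\tr(H^\ct M)$. A \emph{basis} is a matrix with orthonormal columns. For a basis or a subspace $R$, $P_R$ is the orthogonal projector onto it and $P_R^\perp:=I-P_R$. The subspace distance between two $n\times r$ bases is $\SD(U,\Us):=\|P_U^\perp\Us\|=\|P_{\Us}^\perp U\|$. We set $\ph(s):=s/|s|$ and $\ph(0):=1$, and $\odot$ is the entrywise product. The letters $c,C$ denote positive numerical constants that may change between uses. Constants with subscripts are fixed.

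\subsection{The expand-and-prune algorithm}
Like AltGDmin, Algorithm \ref{alg} alternates between small problems for individual columns and an update of a shared subspace. It does not take a gradient step, because a gradient needs good phase estimates. It instead looks for directions that correlate with the \emph{squared} residuals. There are two subroutines, both of which take a basis $R$.

\emph{Minimization, $\mathrm{Fit}(R,k)$.} Let $\nu:=\|z_k\|/\sqrt m$ and let $b$ be a top unit eigenvector of
\[
Y:=\frac1m\sum_i\mathbf 1\{z_{ki}>\nu\}\,R^\ct a_{ki}a_{ki}^\ct R.
\]
Start from $x=\nu Rb$, apply the update
\begin{equation}\label{am}
x\leftarrow R(A_kR)^\dagger\big(z_k\odot\ph(A_kx)\big)
\end{equation}
$J$ times, and return $x$.

\emph{Expansion, $\mathrm{Expand}(R,\eta,j)$.} For each $k$ compute $x_k=\mathrm{Fit}(R,k)$ and
\[
d_{ki}:=z_{ki}-|a_{ki}^\ct x_k|,\qquad \rho_k^2:=\frac1m\sum_id_{ki}^2,\qquad \alpha_k:=K\min(\rho_k^2,\lambda\eta^2).
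\]
Define
\begin{equation}\label{defM}
M:=P_R^\perp\Big[\frac1m\sum_{k,i}\min(d_{ki}^2,\alpha_k)\,(a_{ki}a_{ki}^\ct-I)\Big]P_R^\perp .
\end{equation}
Take any basis $V$ with at most $j$ columns such that
\begin{equation}\label{apx}
\|V^\ct M\|_F^2\ge(1-10^{-6})\sum_{i\le j}\sigma_i^2(M),
\end{equation}
for example the top $j$ singular vectors of $M$. Extend $R$ to a basis of $\Span[R,V]$ and return it.

The parameters are
\begin{equation}\label{par}
\lambda:=\frac{m}{C_0(n+q)r},\qquad L:=\lceil\log_2(12C_1r^{1/4})\rceil,\qquad J:=\min\{J'\in\mathbb N:\ q\,(0.81)^{J'}\le\beta\,4^{-T-L}\},
\end{equation}
where $T$ is the number of iterations and $C_0,C_1,K,\beta$ are numerical constants fixed in the proof.

\begin{algorithm}[t]
\caption{Expand and prune. Every step uses the same measurements.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $z_k,A_k$ for $k\in[q]$; the rank $r$; the number of iterations $T$
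\State \textbf{Initialization:} $X\gets0$ and $\theta\gets\theta_0:=2(\sum_k\|z_k\|^2/m)^{1/2}$
\For{$t=1$ \textbf{to} $T$}
\State $R\gets$ top $r$ left singular vectors of $X$ (ties broken arbitrarily); \ $S\gets XX^\ct+\theta^2I$
\For{$l=0$ \textbf{to} $L-1$}
\State $R\gets\mathrm{Expand}\big(R,\ 3\theta2^{-l},\ \min(r,16^{l+5})\big)$
\EndFor
\State for each $k$: $x_k\gets\mathrm{Fit}(R,k)$, and reset $x_k\gets0$ if $x_k^\ct S^{-1}x_k>9\lambda$
\State $X\gets[x_1,\dots,x_q]$ and $\theta\gets\theta/2$
\EndFor
\State \textbf{Output:} $U\gets$ top $r$ left singular vectors of $X$, and $x_k\gets\mathrm{Fit}(U,k)$ for each $k$
\end{algorithmic}
\end{algorithm}

\section{New guarantee}

\begin{theorem}\label{main}
Suppose that
\[
mq\ge C_0\,\mu_0^2\,(n+q)\,r^2 .
\]
With probability at least $1-e^{-(n+q)r}$, the following holds simultaneously for every rank-$r$ matrix $\Xs$ that satisfies Assumption \ref{inc} and every $\eps\in(0,1)$. If $T\ge C\log(2q\kappa/\eps)$, the output of Algorithm \ref{alg} satisfies
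\[
\SD(U,\Us)\le\eps\quad\text{and}\quad\dist(x_k,\xs_k)\le\eps\|\xs_k\|\ \text{ for all }k\notin\Bad(\Xs),
\]
where the set $\Bad(\Xs)$ has at most $C_0(n+q)r/m$ elements. Moreover:
\begin{enumerate}
\item For any fixed $\Xs$, the set $\Bad(\Xs)$ is empty with probability at least $1-qe^{-cm}$.
\item If the $y_k$ are known, multiplying $x_k$ by the unit scalar that best fits $y_k$ gives $\|x_k-\xs_k\|\le\eps\|\xs_k\|$ for all $k\notin\Bad(\Xs)$.
\item For $T\le n$, the algorithm can be run in time $O(mqnr\,T\log n)$, with $O(nr\,T\log n)$ scalars communicated per node. This implementation is randomized and fails with probability at most $n^{-10}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Section \ref{iter} shows that each iteration halves the error, and Section \ref{init} treats the initialization. Appendix \ref{appmain} combines them.
\end{proof}

The next result holds for arbitrary measurement matrices and for data that include the phases.

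\begin{theorem}\label{lower}
Let $2\le r\le m\le n/2$, $q\ge r$ and $\mu,\kappa\ge2$, and suppose that
\[
mq\le\kappa^2\mu^2nr^2/40 .
\]
For any $A_1,\dots,A_q\in\F^{m\times n}$ there are two rank-$r$ matrices with the same measurements $y_1,\dots,y_q$ whose column spans are at subspace distance at least $1/(11\sqrt r)$. Both satisfy \eqref{oldinc} and have condition number at most $\kappa$, so both satisfy Assumption \ref{inc} with $\mu_0=\kappa\mu$.
\end{theorem}

\begin{proof}
See Appendix \ref{applower}.
\end{proof}

\subsection{Discussion}
For a fixed $\Xs$ and $m\ge C\max(\log n,\log q)$, Theorem \ref{main} recovers the subspace and every column with probability at least $1-n^{-10}$. This is the conclusion of \cite[Theorem 3.1]{V}. The table compares the requirements under \eqref{oldinc}, with $q\le n$ and numerical constants omitted. The factor $C_{\kappa,\mu}$ is polynomial in $\kappa$ and $\mu$.

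\begin{center}
\begin{tabular}{lllll}
\toprule
 & Data & Total samples $mq$ & Sample splitting & Valid for\\
\midrule
\cite{V} & $y_k$ & $\kappa^4\mu^2nr(\kappa^4r+\log(1/\eps))$ & yes & one $\Xs$\\
\cite{NNV} & $|y_k|$ & $C_{\kappa,\mu}\,nr^4\log(1/\eps)$ & yes & one $\Xs$\\
\cite{NV21,NV23} & $|y_k|$ & $C_{\kappa,\mu}\,nr^2(r+\log(1/\eps))$ & yes & one $\Xs$\\
Theorem \ref{main} & $|y_k|$ & $\kappa^2\mu^2nr^2$ & no & all $\Xs$\\
Theorem \ref{lower} (necessary) & $y_k$ & $\kappa^2\mu^2nr^2$ & & all $\Xs$\\
\bottomrule
\end{tabular}
\end{center}

For LRPR the gain is a factor of at least $r+\log(1/\eps)$. By the account in \cite{V}, the technique of that paper would need order $nr^4$ samples for LRPR. Lowering the dependence on $\kappa$ is left open in \cite{V}, and the removal of sample splitting for LRPR is raised in \cite{NNV}. Theorem \ref{main} does both.

The same linear model is studied in multi-task learning. The moment and spectral estimators of \cite{TJJ,Niu,CCK} have error bounds that decay polynomially in the sample size, so they do not give arbitrary accuracy from a fixed sample. The alternating method of \cite{Thek} uses the signs. The gradient method of \cite{DDF} also uses them, and assumes that each $A_k/\sqrt m$ is nearly an isometry on the whole space, which forces $m\ge n$.

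The earlier LRPR analyses need an initial subspace whose \emph{Frobenius} error is below a constant. Reaching this in one spectral step is what costs $nr^3$ samples. We repeat a spectral step on the residuals and ask each step only to halve the error in the Schatten 4-norm. In that norm, $nr^2$ samples give a deviation bound that is uniform over all iterates and all signals (Lemma \ref{conc}). Uniformity is what removes sample splitting. The condition number drops out because the residual $P_R^\perp\Xs$ inherits the incoherence of $\Xs$ at every scale (Fact \ref{factinc}).

Several ingredients are borrowed. Residual-weighted second moments go back to principal Hessian directions \cite{Li}, and filtered PCA \cite{CKM} uses them to grow a subspace step by step. Alternating between enlarging and pruning a subspace is the pattern of ADMiRA \cite{LB}. Giving up a few columns and regaining them through incoherence is used for matrix completion in \cite{Kel}. The subroutine Fit is standard alternating minimization for phase retrieval \cite{NJS} with a thresholded spectral start in the spirit of \cite{CC}, and our contraction argument for it adapts \cite{Wal}.

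The result has limits. It concerns a new algorithm and does not improve the analysis of AltGDmin itself. The time and communication bounds contain $\log n\cdot\log(q\kappa/\eps)$ where those of \cite{V} contain $\kappa^2\log(1/\eps)$, so they are worse by logarithmic factors when $\kappa$ is small. Theorem \ref{lower} proves optimality only for guarantees that cover all matrices, and only for $q=O(n)$. We do not claim that $r^2$ is necessary for one fixed matrix. Finally, a statement about all matrices must allow exceptional columns: if $\Span(\Us)$ contains a null vector of $A_1$, adding a small multiple of it to $\xs_1$ does not change the data.

\section{Proof: the iterations}\label{iter}

\subsection{Definitions and preliminaries}
The sample size condition and $m<n$ give $\|v_k^\star\|^2\le\lambda$ and $1/q\le\lambda\le1$. Incoherence is used only through the next fact.

\begin{fact}\label{factinc}
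Let $E=[e_1,\dots,e_q]=Q\Xs$ for some matrix $Q$. Then
\begin{enumerate}
\item $\|e_k\|^2\le\lambda\|E\|^2$ for all $k$;
\item $\sum_k\|e_k\|^4\le\lambda\|E\|_4^4$;
\item $\sum_{k\notin\Bad}e_ke_k^\ct\succeq\frac12EE^\ct$ whenever $\lambda|\Bad|\le1/2$.
\end{enumerate}
\end{fact}

\begin{proof}
Let $F:=Q\Us\Sigma^\star$, so that $e_k=Fv_k^\star$ and $FF^\ct=EE^\ct$. This gives the first claim. For the second, sum $\|e_k\|^4\le\lambda\|F^\ct Fv_k^\star\|^2$ over $k$, using $\sum_kv_k^\star v_k^{\star\ct}=I$. For the third, use $\sum_{k\in\Bad}v_k^\star v_k^{\star\ct}\preceq\lambda|\Bad|I$.
\end{proof}

For a function $f$ on $\F^n$, let $\E_kf:=\frac1m\sum_if(a_{ki})$. Let $\E f$ be its mean at a fresh standard Gaussian vector $a$. Any parameters of $f$ are held fixed in $\E f$, even if they depend on the data. For $s,t\in\F$ put
\[
\Phi(s,t):=\tfrac{10}{9}\big|\mathrm{Im}\big(t\,\overline{\ph(s)}\big)\big|+4\big(|t|-|s|/20\big)_+ .
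\]
This function is $6$-Lipschitz in $t$ and vanishes at $t=0$. We need five test functions from $\F^2$ to $[0,1]$, with $0/0:=0$:
\[
\varphi_1:=1,\quad\varphi_2:=\mathbf 1\{|s|>1\},\quad\varphi_3:=\frac{\Phi(s,t)^2}{36|t|^2},\quad\varphi_4:=\frac{(|s+t|-|s|)^2}{|t|^2},\quad\varphi_5:=\min\big((|s+t|-|s|)^2,1\big).
\]
Let $\Omega:=\{\omega\in\mathbb R^q:\|\omega\|_\infty\le\lambda,\ \|\omega\|^2\le\lambda\}$. The following lemma, proved in Appendix \ref{appconc}, is the only place where the randomness of the $A_k$ is used.

\begin{lemma}\label{conc}
For each $\delta'\in(0,1)$ there are $C,c>0$, depending only on $\delta'$, with the following property. Let $m,n,q,p$ be any positive integers and $\lambda\in(0,1]$, with $m\ge C\lambda(n+q)p$. With probability at least $1-e^{-cm/\lambda}$,
\[
\Big|\sum_k\omega_k\,(\E_k-\E)\big[\varphi(a^\ct x_k,a^\ct h_k)\,\xi_k(a)\big]\Big|\le\delta'
\]
for all $\varphi\in\{\varphi_1,\dots,\varphi_5\}$, all $\omega\in\Omega$, all subspaces $W$ of dimension at most $p$, all $x_k,h_k\in W$, and all multipliers of either of these two types:
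\begin{enumerate}
\item[(i)] $\xi_k(a)=u_k^\ct aa^\ct v_k$, where $u_k,v_k\in W$ have norm at most $1$;
\item[(ii)] $\xi_k(a)=a^\ct Ha-\tr H$, where $H$ is the same for all $k$, has rank at most $p$, and $\|H\|_F\le1$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{good}
Column $k$ is \emph{good} for a subspace $W$ if, for $\varphi\in\{\varphi_1,\dots,\varphi_4\}$ and all $x,h,u,v\in W$,
\[
\big|(\E_k-\E)\big[\varphi(a^\ct x,a^\ct h)\,u^\ct aa^\ct v\big]\big|\le\delta\|u\|\|v\|.
\]
Otherwise it is \emph{bad} for $W$.
\end{definition}

The numerical constants are chosen in the following order, each depending only on earlier ones. Lemma \ref{fit} fixes $C_1$, and we put
\[
p:=\lceil\log_2(12C_1)+10\rceil\,r .
\]
We then take $\delta$ small, $K\ge1$ large, $\beta\le1/144$ small, and $\delta'\le\beta\delta/4$ small. Last, since $m/\lambda=C_0(n+q)r$, we can take $C_0$ so large that the event of Lemma \ref{conc} has probability at least $1-e^{-(n+q)r}$. This event does not depend on $\Xs$. \emph{Sections \ref{iter} and \ref{init} assume that it holds and are otherwise deterministic.}

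\begin{corollary}\label{few}
For every subspace $W$ of dimension at most $p$, at most $\beta/\lambda$ columns are bad. Also, $\|A_k\|^2\le2qm$ for all $k$.
\end{corollary}

\begin{proof}
Suppose that more columns are bad, and select $\lfloor\beta/\lambda\rfloor+1\le1/\lambda$ of them. At least a quarter of these violate Definition \ref{good} with the same $\varphi$. Give those the weight $\omega_k=\lambda$ and all other columns the weight $0$, so that $\omega\in\Omega$. Normalize the violating $u_k,v_k$, and multiply $u_k$ by a unit scalar to make each deviation positive. The sum in Lemma \ref{conc} then exceeds $\beta\delta/4\ge\delta'$, a contradiction.

For the second claim, use $\varphi_1$ and a single nonzero weight $\omega_k=\lambda$. This gives $\|A_k\|^2/m\le1+1/\lambda\le2q$.
\end{proof}

\subsection{Minimization step}
The next lemma does not require $R$ to be close to $\Us$. We use it with $\tau=0$ everywhere except in the last line of the algorithm.

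\begin{lemma}\label{fit}
There is a numerical constant $C_1\ge1$ such that the following holds for all small enough $\delta$. Let $k$ be good for a subspace $W$ that contains $\xs_k$. Let $R$ be a basis with $\tau:=(1+\|A_k\|/\sqrt m)\|P_W^\perp R\|\le\delta$. Then $x_k=\mathrm{Fit}(R,k)$ satisfies
\[
\|x_k\|\le1.1\|\xs_k\|,\qquad\dist(x_k,\xs_k)\le C_1\max\big\{\|P_R^\perp\xs_k\|,\ (\tau+0.9^J)\|\xs_k\|\big\}.
\]
\end{lemma}

\begin{proof}
Write $\xs:=\xs_k$, $A:=A_k/\sqrt m$, $e:=P_R^\perp\xs$ and $\chi:=\|e\|+\tau\|\xs\|$. If $\xs=0$ the output is $0$, so assume $\xs\ne0$. For $v\in\Span(R)$, both $\|P_W^\perp v\|$ and $\|AP_W^\perp v\|$ are at most $\tau\|v\|$. Goodness with $\varphi_1$ therefore gives
\begin{equation}\label{iso}
\big|\|Av\|-\|v\|\big|\le3\delta\|v\|\ \text{ on }\Span(R),\qquad\big|\nu-\|\xs\|\big|\le\delta\|\xs\|,\qquad\|Ae\|\le(1+\delta)\|e\|+\tau\|\xs\|.
\end{equation}
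Hence every iterate has norm at most $\nu/(1-3\delta)\le1.1\|\xs\|$.

\emph{The phase error.} For all $s,t\in\F$,
\begin{equation}\label{phase}
\big|\,|s|\,\ph(s+t)-s\,\big|\le\Phi(s,t).
\end{equation}
Indeed, the left side is at most $\big||s|-|s+t|\big|+|t|\le2|t|$, and $2|t|\le4(|t|-|s|/20)$ when $|t|\ge|s|/10$. When $|t|<|s|/10$, the left side is at most $|s|\,|\arg(1+t/s)|\le\frac{10}{9}|s|\,|\mathrm{Im}(t/s)|$.

Now take $s=a^\ct\xs$ and $t=a^\ct h$, where $h^\ct\xs$ is real and $\varrho:=\|h\|/\|\xs\|\le1$. Then $t$ is a real multiple of $s$ plus an independent Gaussian. So the first term of $\Phi$ has $L^2$ norm at most $\frac{10}{9\sqrt2}\|h\|<0.786\|h\|$, and it is zero if $\F=\mathbb R$. The second term has $L^2$ norm at most $C\|h\|\Pr(|t|>|s|/20)^{1/4}$. Splitting according to whether $|s|\le\sqrt\varrho\|\xs\|$ bounds this probability by $\sqrt\varrho+400\varrho$. Thus there is a numerical $c_0\in(0,1)$ such that $\E\Phi^2\le(0.79\|h\|)^2$ whenever $\varrho\le c_0$. Goodness with $\varphi_3$ then gives, for small $\delta$,
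\begin{equation}\label{contr}
\big(\E_k\Phi(a^\ct\xs,a^\ct h)^2\big)^{1/2}\le0.8\|h\|\quad\text{if }h\in W,\ h^\ct\xs\in\mathbb R,\ \|h\|\le c_0\|\xs\|.
\end{equation}

If $\chi>c_0\|\xs\|/80$, then $\dist(x_k,\xs)\le2.1\|\xs\|\le168\chi/c_0$. From now on assume $\chi\le c_0\|\xs\|/80$.

\emph{The starting point.} Let $u:=\nu/\|\xs\|$. We have $\E[\mathbf 1\{|a^\ct\xs|>\nu\}aa^\ct]=c'I+c''\xs x^{\star\ct}/\|\xs\|^2$ for a scalar $c'$, where $c''=\sqrt{2/\pi}\,ue^{-u^2/2}$ over $\mathbb R$ and $c''=u^2e^{-u^2}$ over $\mathbb C$. In both cases $c''\ge0.3$.

Consider the bilinear form of this matrix, or of its empirical version, at two unit vectors of $\Span(R)$. Projecting the two vectors onto $W$ changes either form by at most $C\delta$, by Cauchy--Schwarz. Goodness with $\varphi_2$ therefore gives
\[
\big\|Y-c'I-c''R^\ct\xs x^{\star\ct}R/\|\xs\|^2\big\|\le C\delta.
\]
By the Davis--Kahan theorem, $\dist(Rb,P_R\xs/\|P_R\xs\|)\le C\delta$. Hence $\dist(\nu Rb,\xs)\le C\delta\|\xs\|+2\|e\|\le c_0\|\xs\|$.

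\emph{One update.} Let $x$ be an iterate with $\dist(x,\xs)\le c_0\|\xs\|$. Multiply $\xs$ by a unit scalar so that $x^\ct\xs\ge0$, which does not change $z_k$. Then $h:=x-\xs$ has norm $\dist(x,\xs)$, and $P_Wh$ meets the conditions of \eqref{contr}. Also $h-P_Wh=P_W^\perp x$. By \eqref{phase}, \eqref{contr} and the Lipschitz property of $\Phi$,
\[
\big\|z_k\odot\ph(A_kx)/\sqrt m-A\xs\big\|\le0.8\|h\|+6.6\,\tau\|\xs\|.
\]
Since $A\xs=AP_R\xs+Ae$, \eqref{am} and \eqref{iso} show that the next iterate $x^+$ satisfies
\[
\|x^+-\xs\|\le\|e\|+1.01\big(0.8\|h\|+6.6\,\tau\|\xs\|+\|Ae\|\big)\le0.9\|h\|+8\chi .
\]
This is again at most $c_0\|\xs\|$. By induction, $\dist(x_k,\xs)\le0.9^J\|\xs\|+80\chi$. The choice $C_1=336/c_0$ covers both cases.
\end{proof}

\subsection{The expected residual matrix and the deviation from it}
We first show that the squared residual is positively correlated with the missing direction, however poor the current phase estimates are.

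\begin{lemma}\label{pop}
Let $x\in\Span(R)$ and $\|x\|\le1.1\|\xs\|$, and suppose that $e:=P_R^\perp\xs\ne0$. Put $d(a):=|a^\ct\xs|-|a^\ct x|$ and $g:=a^\ct e/\|e\|$. Then
\[
\tfrac18\|e\|^2\le\E\big[d^2(|g|^2-1)\big]\le2\|e\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\sigma:=\|e\|$. Given $P_Ra$, the numbers $a^\ct x$ and $s_0:=a^\ct P_R\xs$ are fixed, $g$ is standard Gaussian, and $a^\ct\xs=s_0+\sigma g$. Expanding the square gives
\[
\E[d^2(|g|^2-1)]=\sigma^2\,\mathrm{Var}(|g|^2)-2Q,\qquad Q:=\E\big[|a^\ct x|\,|s_0+\sigma g|\,(|g|^2-1)\big].
\]

\emph{Real case.} Here $\mathrm{Var}(g^2)=2$. By Gaussian integration by parts, $\E_g[|s_0+\sigma g|(g^2-1)]=\sigma\E_g[g\,\mathrm{sign}(s_0+\sigma g)]$. This equals $2\sigma^2$ times the conditional density of $a^\ct\xs$ at $0$. Averaging over $P_Ra$,
\[
Q=\frac{2\sigma^2}{\sqrt{2\pi}\,\|\xs\|}\ \E\big[\,|a^\ct x|\ \big|\ a^\ct\xs=0\big]\in\Big[0,\ \frac{2\sigma^2\|x\|}{\pi\|\xs\|}\Big].
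\]
The claim follows because $2-4.4/\pi>1/8$.

\emph{Complex case.} Here $\mathrm{Var}(|g|^2)=1$, and integration by parts reads $\E[f(g)(|g|^2-1)]=\frac14\E[\nabla^2f(g)]$. The planar Laplacian of $|s|$, in the weak sense, is the locally integrable function $1/|s|$. Hence
\[
Q=\tfrac14\sigma^2\,\E\big[|a^\ct x|/|a^\ct\xs|\big]\ge0 .
\]
The function $s\mapsto\E[\,|a^\ct x|\mid a^\ct\xs=s]$ is convex and rotation invariant, so it is nondecreasing in $|s|$. Chebyshev's association inequality gives
\[
\E\big[|a^\ct x|/|a^\ct\xs|\big]\le\E|a^\ct x|\cdot\E|a^\ct\xs|^{-1}=\frac\pi2\,\frac{\|x\|}{\|\xs\|}.
\]
The claim follows because $1-1.1\pi/4>1/8$.
\end{proof}

Put $\zeta:=0.9^J\theta_0$. Lemma \ref{initlem}, which uses only Fact \ref{factinc} and Lemma \ref{conc}, shows that $\|\xs_k\|\le\theta_0$. So if $k$ is good for $\Span[R,\Us]$, Lemma \ref{fit} gives
\begin{equation}\label{fitb}
\dist(\mathrm{Fit}(R,k),\xs_k)\le C_1\max(\|P_R^\perp\xs_k\|,\zeta).
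\end{equation}
By the choice of $J$ in \eqref{par},
\begin{equation}\label{zeta}
q\zeta^2\le\beta\eta^2\quad\text{for all }\eta\ge\eta_{\min}:=2^{-T-L}\theta_0 .
\end{equation}

\begin{lemma}\label{dev}
Let $R$ be a basis with at most $p-r$ columns and let $E=[e_1,\dots,e_q]:=P_R^\perp\Xs$. Suppose that $\|E\|_4\le\eta$ and $\eta\ge\eta_{\min}$. Then there is a Hermitian $\Gamma$ with $\frac1{10}EE^\ct\preceq\Gamma\preceq3EE^\ct$ such that the matrix $M$ in \eqref{defM} satisfies
\[
|\langle H,M-\Gamma\rangle|\le10^{-3}\eta^2\|H\|_F\quad\text{for all $H$ of rank at most }2r .
\]
\end{lemma}

\begin{proof}
Let $W:=\Span[R,\Us]$. Multiplying columns of $\Xs$ by unit scalars changes neither the data nor $e_ke_k^\ct$. So we may assume that $h_k:=x_k-\xs_k\in W$ has norm $\dist(x_k,\xs_k)$. Put
\[
d_k(a):=|a^\ct\xs_k|-|a^\ct x_k|,\qquad w_k:=\min(d_k^2,\alpha_k),\qquad M_k:=P_R^\perp\,\E[w_k(aa^\ct-I)]\,P_R^\perp .
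\]
Note that $|d_k|\le|a^\ct h_k|$.

\emph{Deviation.} Every column has $\alpha_k\le K\lambda\eta^2$. For a good column, $\rho_k^2\le(1+\delta)\|h_k\|^2$, so \eqref{fitb} also gives $\alpha_k\le4KC_1^2\max(\|e_k\|^2,\zeta^2)$. By Fact \ref{factinc}, Corollary \ref{few}, \eqref{zeta} and $1/q\le\lambda$,
\[
\sum_k\alpha_k^2\le16K^2C_1^4(\lambda\eta^4+q\zeta^4)+\frac\beta\lambda K^2\lambda^2\eta^4\le33K^2C_1^4\lambda\eta^4 .
\]
Thus the weights $\omega_k:=\alpha_k/(6KC_1^2\eta^2)$ form a vector in $\Omega$. If $\alpha_k=0$ then $w_k=0$. Otherwise $w_k=\alpha_k\varphi_5(a^\ct\xs_k/\sqrt{\alpha_k},\,a^\ct h_k/\sqrt{\alpha_k})$. Lemma \ref{conc}(ii), applied with the matrix $P_R^\perp H^\ct P_R^\perp$, gives
\begin{equation}\label{dev1}
\Big|\Big\langle H,\,M-\sum_kM_k\Big\rangle\Big|\le6KC_1^2\delta'\eta^2\|H\|_F .
\end{equation}

\emph{Expectation.} The function $w_k$ depends on $a$ only through $P_Ra$ and $g_k:=a^\ct e_k/\|e_k\|$. The remaining component of $a$ is independent of these, centered and isotropic. Hence $M_k=0$ if $e_k=0$, and otherwise
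\[
M_k=\E[w_k(|g_k|^2-1)]\ e_ke_k^\ct/\|e_k\|^2 .
\]
In particular $\|M_k\|_F\le2\alpha_k$.

Call $k$ \emph{regular} if it is good for $W$ and $\|e_k\|\ge\zeta$. For such $k$ we have $\|h_k\|\le C_1\|e_k\|$, and Lemma \ref{pop} applies. By Cauchy--Schwarz and $\E[|a^\ct h_k|^2|g_k|^4]\le15\|h_k\|^2$,
\[
\tfrac18\|e_k\|^2\le\E\big[|d_k|\,|a^\ct h_k|\,|g_k|^2\big]\le4C_1\|e_k\|\,(\E d_k^2)^{1/2}.
\]
Goodness with $\varphi_4$ gives $\rho_k^2\ge\E d_k^2-\delta C_1^2\|e_k\|^2$. For small $\delta$ it follows that $\rho_k^2\ge c_2\|e_k\|^2$, where $c_2:=\frac12(32C_1)^{-2}$. Since also $\lambda\eta^2\ge\|e_k\|^2$, we get $\alpha_k\ge Kc_2\|e_k\|^2$. Now $0\le d_k^2-w_k\le|a^\ct h_k|^4/\alpha_k$, so for large $K$
\[
\big|\E[(d_k^2-w_k)(|g_k|^2-1)]\big|\le\frac{CC_1^4}{Kc_2}\|e_k\|^2\le\frac{\|e_k\|^2}{40}.
\]
With Lemma \ref{pop}, this shows that $M_k=\gamma_ke_ke_k^\ct$ for some $\gamma_k\in[1/10,3]$.

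Put $\gamma_k:=1$ for the other columns and let $\Gamma:=\sum_k\gamma_ke_ke_k^\ct$. A column that is not regular is either bad, or good with $\|e_k\|<\zeta$. By Corollary \ref{few} and \eqref{zeta},
\[
\Big\|\sum_kM_k-\Gamma\Big\|_F\le\sum_{k\text{ not regular}}(2\alpha_k+\|e_k\|^2)\le(10KC_1^2+2)\beta\eta^2 .
\]
Combine this with \eqref{dev1} and take $\beta$ and $\delta'$ small.
\end{proof}

\subsection{Expansion step}

\begin{lemma}\label{expand}
In the setting of Lemma \ref{dev}, let $1\le j\le r$, and suppose that $j=r$ or $\sqrt j\ge1000\|E\|_F^2/\eta^2$. Then $R^+=\mathrm{Expand}(R,\eta,j)$ satisfies $\|P_{R^+}^\perp\Xs\|_4\le\eta/2$.
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be a best rank-$j$ approximation of $\Gamma$. If $j=r$ then $\Gamma_j=\Gamma$. Otherwise $\|\Gamma-\Gamma_j\|_F\le\tr(\Gamma)/\sqrt j\le3\|E\|_F^2/\sqrt j$. In both cases $\|\Gamma-\Gamma_j\|_F\le0.003\eta^2$. Lemma \ref{dev} also gives
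\[
\Big(\sum_{i\le j}\sigma_i^2(M)\Big)^{1/2}\le\|\Gamma\|_F+10^{-3}\eta^2\le4\eta^2.
\]
By \eqref{apx} and the Eckart--Young theorem,
\[
\|M-P_VM\|_F^2\le\|M-\Gamma_j\|_F^2+(0.004\eta^2)^2 .
\]
The matrix $N:=P_VM-\Gamma_j$ has rank at most $2r$. Substitute $M-P_VM=(M-\Gamma_j)-N$ and use Lemma \ref{dev} to get
\[
\|N\|_F^2\le2|\langle N,M-\Gamma_j\rangle|+(0.004\eta^2)^2\le0.008\eta^2\|N\|_F+(0.004\eta^2)^2 .
\]
Hence $\|N\|_F\le0.012\eta^2$, and $\|P_V^\perp\Gamma\|_F\le\|\Gamma-P_VM\|_F\le0.015\eta^2$. Finally, $P_{R^+}^\perp\Xs=P_{R^+}^\perp P_V^\perp E$ and $0\preceq EE^\ct\preceq10\Gamma$, so
\[
\|P_{R^+}^\perp\Xs\|_4^2\le\|P_V^\perp EE^\ct P_V^\perp\|_F\le10\|P_V^\perp\Gamma P_V^\perp\|_F\le0.15\eta^2<\eta^2/4 .\qedhere
\]
\end{proof}

\subsection{Pruning step}
The fits of bad columns can be arbitrary, and the algorithm does not know which columns are bad. The test in line 8 limits how far they can stray from $\Span(\Us)$. This leads to the following invariant.

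\begin{definition}
A matrix $X=[x_1,\dots,x_q]$ is \emph{$\theta$-accurate} if $\|P_{\Us}^\perp X\|_F\le\theta$ and $\sum_{k\notin\Bad}\dist(x_k,\xs_k)^2\le\theta^2$ for some set $\Bad$ with $\lambda|\Bad|\le1/2$.
\end{definition}

\begin{lemma}\label{prune}
Let $X$ be $\theta$-accurate, let $U$ contain its top $r$ left singular vectors, and let $S:=XX^\ct+\theta^2I$. Then $\|P_U^\perp\Xs\|_F\le3\theta$, and $\|S^{-1/2}\xs_k\|\le2\sqrt\lambda$ for all $k$.
\end{lemma}

\begin{proof}
By the optimality of $U$, $\|P_U^\perp X\|_F\le\|P_{\Us}^\perp X\|_F\le\theta$. Hence $\sum_{k\notin\Bad}\|P_U^\perp\xs_k\|^2\le4\theta^2$, and the third part of Fact \ref{factinc} gives $\|P_U^\perp\Xs\|_F^2\le8\theta^2$. The same part gives, for any unit vector $w$,
\[
\|w^\ct\Xs\|^2\le2\sum_{k\notin\Bad}|w^\ct\xs_k|^2\le4\|w^\ct X\|^2+4\theta^2=4w^\ct Sw .
\]
So $\|S^{-1/2}\Xs\|\le2$, and the first part of Fact \ref{factinc} completes the proof.
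\end{proof}

\begin{theorem}\label{step}
If $X$ is $\theta$-accurate at the start of an iteration of Algorithm \ref{alg}, then the matrix $X^+$ produced by that iteration is $(\theta/2)$-accurate.
\end{theorem}

\begin{proof}
We first bound the size of $R$. Among the numbers $\min(r,16^{l+5})$ with $l<L$, those smaller than $r$ sum to at most $16r/15$. At most $\log_2(12C_1)+6$ of them equal $r$. So $R$ never has more than $p-r$ columns.

Let $E_l$ be $P_R^\perp\Xs$ after $l$ expansions and let $\eta_l:=3\theta2^{-l}\ge\eta_{\min}$. Lemma \ref{prune} gives $\|E_0\|_4\le\|E_0\|_F\le\eta_0$. The span of $R$ only grows, so $\|E_l\|_F^2\le9\theta^2=4^l\eta_l^2$. As $\sqrt{16^{l+5}}\ge1000\cdot4^l$, Lemma \ref{expand} and induction give $\|E_l\|_4\le\eta_l$ for all $l\le L$. By the choice of $L$ and by \eqref{zeta},
\[
\|E_L\|_F\le r^{1/4}\eta_L\le\frac{\theta}{4C_1},\qquad\sqrt q\,\zeta\le\eta_L\le\frac{\theta}{4C_1}.
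\]

Let $\Bad$ be the set of columns that are bad for the final $\Span[R,\Us]$, so that $\lambda|\Bad|\le\beta$. Let $x_k$ be the fits computed in line 8. By \eqref{fitb} and Fact \ref{factinc},
\[
\max_{k\notin\Bad}\dist(x_k,\xs_k)\le\sqrt\lambda\,\theta/4,\qquad\sum_{k\notin\Bad}\dist(x_k,\xs_k)^2\le\theta^2/8 .
\]
Since $\|S^{-1/2}\|\le1/\theta$, Lemma \ref{prune} gives $\|S^{-1/2}x_k\|\le3\sqrt\lambda$ for $k\notin\Bad$. So no good column is reset.

Every column of $X^+$ has $\|S^{-1/2}x_k^+\|^2\le9\lambda$. Therefore $\|P_{\Us}^\perp x_k^+\|^2\le9\lambda\|P_{\Us}^\perp SP_{\Us}^\perp\|\le18\lambda\theta^2$. We use this for the bad columns, and $\|P_{\Us}^\perp x_k\|\le\dist(x_k,\xs_k)$ for the good ones, to obtain
\[
\|P_{\Us}^\perp X^+\|_F^2\le\theta^2/8+18\beta\theta^2\le\theta^2/4 .\qedhere
\]
\end{proof}

\section{Proof: initialization}\label{init}
Theorem \ref{step} does not require $\theta$ to be small, so the initialization only has to find the scale of $\Xs$.

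\begin{lemma}\label{initlem}
We have $\|\Xs\|_F\le\theta_0\le3\|\Xs\|_F$. In particular, $X=0$ is $\theta_0$-accurate.
\end{lemma}

\begin{proof}
The weights $\omega_k:=\|\xs_k\|^2/\|\Xs\|_F^2$ sum to one and are at most $\lambda$ by Fact \ref{factinc}, so $\omega\in\Omega$. Apply Lemma \ref{conc}(i) with $\varphi_1$, taking $u_k=v_k=\xs_k/\|\xs_k\|$ for the nonzero columns. This gives $\big|\theta_0^2/4-\|\Xs\|_F^2\big|\le\delta'\|\Xs\|_F^2$.
\end{proof}

\appendices

\section{Proof of Theorem \ref{main}}\label{appmain}
\emph{Accuracy.} By Lemma \ref{initlem} and Theorem \ref{step}, the last $X$ is $(2^{-T}\theta_0)$-accurate. Lemma \ref{prune} gives
\[
\SD(U,\Us)\le\frac{\|P_U^\perp\Xs\|_F}{\sigma^\star_{\min}}\le9\sqrt r\,\kappa\,2^{-T}.
\]
Let $\Bad(\Xs)$ be the set of columns that are bad for $W=\Span(\Us)$. By Corollary \ref{few} it has at most $1/\lambda=C_0(n+q)r/m$ elements.

For any other column, apply Lemma \ref{fit} with this $W$ and $R=U$. Corollary \ref{few} gives $\tau\le3\sqrt q\,\SD(U,\Us)\le27q\kappa2^{-T}\le\delta$. Also $\|P_U^\perp\xs_k\|\le\SD(U,\Us)\|\xs_k\|$ and $0.9^J\le2^{-T}$. Hence, for $T\ge C\log(2q\kappa/\eps)$,
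\[
\dist(x_k,\xs_k)\le28C_1q\kappa2^{-T}\|\xs_k\|\le\frac{\eps}{6\sqrt q}\|\xs_k\| .
\]

\emph{A fixed matrix.} If $\Xs$ is fixed, then $A_k\Us$ is an $m\times r$ standard Gaussian matrix. Apply Lemma \ref{conc} to it with $(n,q,p,\lambda,\delta')$ replaced by $(r,1,r,1,\delta)$. This is allowed because $m\ge C_0r^2$. It shows that $k$ is good for $\Span(\Us)$ with probability at least $1-e^{-cm}$. A union bound over $k$ proves item 1.

\emph{Known phases.} Let the unit scalar $\varsigma_0$ minimize $\|\xs_k-\varsigma_0x_k\|$, and let the unit scalar $\varsigma$ minimize $\|y_k-\varsigma A_kx_k\|$. Then $\|(\varsigma-\varsigma_0)A_kx_k\|\le2\|A_k\|\,\dist(x_k,\xs_k)$. By \eqref{iso} and Corollary \ref{few}, $\|\varsigma x_k-\xs_k\|\le6\sqrt q\,\dist(x_k,\xs_k)$. This proves item 2.

\emph{Cost.} To obtain \eqref{apx}, let $V$ be a basis of the range of $M^{2b}G$, where $G$ is an $n\times j$ standard Gaussian matrix and $b=\lceil C\log n\rceil$. We recall the usual analysis of this block power method. Work in an eigenbasis of $M^2$, with eigenvalues $s_1\ge s_2\ge\cdots$. Let $G_1$ be the first $j$ rows of $G$ and $G_2$ the rest. The distance from a row of $G_1$ to the span of the others is the modulus of a standard Gaussian. Hence $\|G_2G_1^{-1}\|\le n^{C}$ with probability at least $1-n^{-13}$.

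Let $\gamma:=10^{-6}/2$ and fix $i\le j$ with $s_i>0$. The first $i$ columns of $M^{2b}GG_1^{-1}$ span an $i$-dimensional subspace of $\Span(V)$. For a unit vector in it, the component on eigenvalues below $(1-\gamma)s_i$ has norm at most $(1-\gamma)^b\|G_2G_1^{-1}\|\le\sqrt\gamma$. By the Courant--Fischer theorem, the $i$th eigenvalue of $V^\ct M^2V$ is at least $(1-\gamma)^2s_i$. Summing over $i$ gives \eqref{apx}. There are $TL\le n^3$ calls, so all succeed with probability at least $1-n^{-10}$.

The matrix $M$ is never formed. Multiplying it by an $n\times j$ matrix takes time $O(mqnj)$, and each node sends $nj$ scalars. The values of $j$ in one iteration sum to $O(r)$. So the power steps of one iteration take time $O(mqnr\log n)$ and $O(nr\log n)$ scalars per node. Updating the products $A_kR$ as $R$ grows takes time $O(mqnr)$.

Each of the $L+1=O(\log n)$ rounds of Fit takes additional time $O(mqr(r+J))$, counting a dense factorization of size $O(r)$ as $O(r^3)$ operations. This is $O(mqnr)$ because $J=O(T)$ and $T\le n$. Finally, the columns of $X$ lie in a known subspace of dimension $O(r)$. So line 4 needs only an $O(r)\times O(r)$ Gram matrix from each node, and the tests in line 8 take time $O(qnr)$. This proves item 3. \qed

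\section{Proof of Lemma \ref{conc}}\label{appconc}
Let $D:=(n+q)p$ and fix $\varphi$. In this appendix $\E$ also denotes expectation over the measurements. We use three standard results.
\begin{enumerate}
\item[(a)] Any $N\ge d$ real polynomials of degree at most $b$ in $d$ variables realize at most $(8ebN/d)^d$ sign patterns in $\{-,0,+\}^N$. This is Warren's bound in the form given in \cite{GJ}.
\item[(b)] For any probability measure $\pi$ and $u\in(0,1)$, the indicators of a class of sets of VC dimension $d$ have a $u$-net in $L^2(\pi)$ of size at most $(2/u)^{Cd}$ \cite[Theorem 8.3.18]{Ver}.
\item[(c)] Let $0\in\mathcal T\subset\mathbb R^N$, let $\mathcal N(\mathcal T,\cdot)$ be its Euclidean covering numbers, and let $\varepsilon$ be a vector of independent random signs. With probability at least $1-2e^{-u^2}$,
\[
\sup_{g\in\mathcal T}|\langle\varepsilon,g\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,s)}\,ds+Cu\,\mathrm{diam}(\mathcal T).
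\]
This is Dudley's inequality \cite[Theorem 8.1.6]{Ver}.
\end{enumerate}

\emph{Step 1: reduction to a VC class.} Since $\varphi=\int_0^1\mathbf 1\{\varphi>u\}\,du$, it suffices to prove the bound for these indicators, uniformly in $u$. Write $x_k=Fb_k$ and $h_k=Fb_k'$ with $F\in\F^{n\times p}$. Let $\mathcal C$ be the class of sets
\[
\{(k,a)\in[q]\times\F^n:\ \varphi(a^\ct Fb_k,a^\ct Fb_k')>u\}.
\]
It is indexed by at most $5D$ real parameters and contains the empty set.

Each of the five functions is semialgebraic. So the condition $\varphi(s,t)>u$ is a Boolean combination of a fixed finite list of polynomial sign conditions on $u$ and the real coordinates of $s,t$. Membership of a given point $(k,a)$ is therefore decided by the signs of $O(1)$ polynomials of degree $O(1)$ in the parameters. By (a), shattering $N\ge5D$ points forces $2^N\le(CN/D)^{5D}$. Thus $\mathcal C$ has VC dimension at most $CD$.

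\emph{Step 2: fixed weights and multipliers.} Both families of multipliers are closed under multiplication by a unit scalar, so it suffices to bound real parts. Fix $\omega\in\Omega$ and the $\xi_k$, and let $f_k:=\omega_k\mathrm{Re}\,\xi_k$. The sub-exponential norm of $f_k(a)$ is at most $C|\omega_k|$. For type (i), this holds because $\xi_k$ is a product of two Gaussians. For type (ii), diagonalize the Hermitian part of $H$ and apply Bernstein's inequality. Define
\[
Z:=\sup_{\mathcal S\in\mathcal C}\Big|\sum_{k,i}\Big(\mathbf 1_{\mathcal S}(k,a_{ki})f_k(a_{ki})-\E\big[\mathbf 1_{\mathcal S}(k,a)f_k(a)\big]\Big)\Big| .
\]
For $t>0$ let $g_{ki}:=2tf_k(a_{ki})$. Symmetrization gives $\E e^{tZ}\le\E e^{Z'}$, where
\[
Z':=\sup_{\mathcal S\in\mathcal C}\Big|\sum_{k,i}\varepsilon_{ki}\,g_{ki}\,\mathbf 1_{\mathcal S}(k,a_{ki})\Big| .
\]

Condition on the $a_{ki}$. The terms with $|g_{ki}|>1$ contribute at most the sum of their absolute values. Let $v^2$ be the sum of $g_{ki}^2$ over the other terms. Apply (b) to the measure with masses $g_{ki}^2/v^2$ on those terms, and then apply (c). Their supremum is at most $Cv(\sqrt D+u)$ with probability at least $1-2e^{-u^2}$. Integrating this tail and using $2v\sqrt D\le v^2+D$ gives
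\[
\E_\varepsilon e^{Z'}\le\exp\Big(CD+C\sum_{k,i}\min(|g_{ki}|,g_{ki}^2)\Big).
\]
If $t\le c/\lambda$, then $t|\omega_k|\le c$, and the sub-exponential bound yields
\[
\E\exp\big(C\min(|g_{ki}|,g_{ki}^2)\big)\le1+C\,\E\big[g_{ki}^2e^{C|g_{ki}|}\big]\le\exp(C't^2\omega_k^2).
\]
By independence and $\|\omega\|^2\le\lambda$, we get $\E e^{tZ}\le\exp(CD+C't^2m\lambda)$. Markov's inequality with $t=c\delta'/\lambda$ gives
\begin{equation}\label{tail}
\Pr\big(Z>\delta'm/32\big)\le\exp\big(CD-c\delta'^2m/\lambda\big).
\end{equation}

\emph{Step 3: all weights and multipliers.} For type (i), write $\omega_k\xi_k=\omega_k(Gs_k)^\ct aa^\ct(G's_k')$. Here $G,G'\in\F^{n\times p}$ have operator norm at most $1$, and $\max_k\|s_k\|$ and $\max_k\|s_k'\|$ are at most $1$. This expression is real-linear in each of the five arguments $\omega,G,G',(s_k),(s_k')$. For type (ii), write $H=GG'^{\ct}$ with $\|G\|\le1$ and $\|G'\|_F\le1$. Then $\omega_k\xi_k$ is real-linear in each of $\omega,G,G'$.

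Each argument ranges over the unit ball of a norm on a real space of dimension at most $2D$. Such a ball has a $\frac12$-net of size at most $5^{2D}$. The quantity $Z$ is a seminorm in each argument, so restricting one argument to its net reduces the supremum by a factor of at most $2$. The supremum of $Z$ is therefore at most $32$ times its maximum over at most $5^{10D}$ choices, and \eqref{tail} applies to each of them. A union bound over these choices, the two types and the five functions completes the proof. \qed

\section{Proof of Theorem \ref{lower}}\label{applower}
Let $g:=\lfloor n/(2m)\rfloor\ge n/(4m)$ and $d:=\lceil5q/(\kappa^2\mu^2r)\rceil$. The hypothesis gives $5q/(\kappa^2\mu^2r)\le nr/(8m)\le(r-1)g$, so $d\le(r-1)g$. Since $\kappa\mu\ge4$, also $d\le\lceil q/(2r)\rceil\le\lfloor q/r\rfloor$. We can therefore split the first $d$ columns into sets $\mathcal S_1,\dots,\mathcal S_{r-1}$ of size at most $g$, some possibly empty. We split the remaining columns into sets $\mathcal G_1,\dots,\mathcal G_{r-1}$ of size at least $\lfloor q/r\rfloor\ge q/(2r)$.

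The matrices $A_k$ with $k\in\mathcal S_j$ have a common null space of dimension at least $n/2\ge r$. Choose orthonormal vectors $w_1,\dots,w_{r-1}$ with $w_j$ in the $j$th of these null spaces. Choose two more orthonormal vectors $u,v$ orthogonal to all the $w_j$. Let $f_1,\dots,f_{r-1}$ be an orthonormal basis of $W:=\Span\{v+w_j:j<r\}$. For $t\in\{0,0.1\}$, define $X(t)$ by
\[
x_k(t):=\frac{2}{\kappa\sqrt d}\,(u+tw_j)\quad(k\in\mathcal S_j),\qquad x_k(t):=\frac{f_j}{\sqrt{|\mathcal G_j|}}\quad(k\in\mathcal G_j).
\]
The measurements $A_kx_k(t)$ do not depend on $t$. Since $u+tw_j=(u-tv)+t(v+w_j)$, all columns of $X(t)$ lie in $W+\Span(u-tv)$. So $X(t)$ has rank at most $r$.

The nonzero singular values of $X(0)$ are $1$, repeated $r-1$ times, and $2/\kappa$. Moreover $\|X(t)-X(0)\|\le0.2/\kappa$, and the columns in the $\mathcal G_j$ do not depend on $t$. Hence $1\le\sigma_1(X(t))\le1.1$ and $\sigma_r(X(t))\ge1.8/\kappa$. Both matrices thus have rank $r$ and condition number at most $\kappa$. Their squared column norms are at most
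\[
\max\Big(\frac{4.04}{\kappa^2d},\ \frac{2r}{q}\Big)\le\frac{\mu^2r}{q},
\]
so both satisfy \eqref{oldinc}.

Finally, the unit vector $(v-\sum_jw_j)/\sqrt r$ is orthogonal to $u$ and to $W$, and hence to the column span of $X(0)$. The unit vector $(u+0.1w_1)/\sqrt{1.01}$ lies in the column span of $X(0.1)$. The inner product of these two vectors has modulus $0.1/\sqrt{1.01\,r}\ge1/(11\sqrt r)$. \qed

\end{document}
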